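\documentclass[11pt]{article}
\usepackage[textwidth=6.5in,textheight=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cJ{{\mathcal J}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\cW{{\mathcal W}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}
\def\bfx{{\mathbf x}}
\def\R{{\mathbb R}}
\def\B{{\mathbb B}}
\def\U{{\mathbb U}}
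\def\V{{\mathbb V}}

\title{\Large\bf Optimal Nonasymptotic Superlinear Rates of Second-Order Methods of Multipliers for Nonlinear Conic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order methods of multipliers are known to converge superlinearly with a fixed penalty parameter and without strict complementarity. The known guarantees are asymptotic. They take effect only after the error has dropped below the smallest nonzero eigenvalue of an optimal matrix, and this gap can be arbitrarily small in a well-conditioned problem. In this paper, we prove superlinear rates that do not depend on the gap. Our main theorem covers nonlinear, second-order cone and semidefinite programs, convex or not, under a quantitative form of the usual second-order and nondegeneracy conditions. If the $m$ equality multipliers receive the Newton update and the conic constraint is kept in the subproblem, then accuracy $\varepsilon$ is reached after $O(m\log(1/\varepsilon)/\log\log(1/\varepsilon))$ updates, independently of the gap, the size of the cone and the number of variables. No deterministic method that uses local information on the dual function has a better dependence on $\varepsilon$. We also give gap-free bounds for the method that updates all the multipliers, and for the semismooth Newton method on the subproblems. The main tool is a dimension-free form of the semismoothness of the projection onto the positive semidefinite cone.
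\end{abstract}

{\small
\noindent{\bf Keywords.} second-order method of multipliers, semismooth Newton method, nonasymptotic superlinear convergence, iteration complexity, semidefinite programming

\smallskip
\noindent{\bf AMS Subject Classification.} Primary 65K05, 90C22; Secondary 49J52, 90C60, 47A55
}

\section{Introduction}
Let $\cX$ and $\cZ$ be Euclidean spaces, and let $K\subset\cZ$ be a product of nonnegative half-lines, second-order cones and positive semidefinite cones. We study the problem
\begin{equation}\label{op}
\min_{x\in\cX}\ f(x)\quad\mbox{s.t.}\quad h(x)=0,\quad g(x)\in K,
\end{equation}
where $f:\cX\to\R$, $h:\cX\to\R^m$ and $g:\cX\to\cZ$ have locally Lipschitz second derivatives. It includes nonlinear programming (NLP), nonlinear second-order cone programming and nonlinear semidefinite programming (NLSDP). For a penalty parameter $c>0$ and a multiplier $y=(\lambda,\mu)\in\R^m\times\cZ$, the augmented Lagrangian is
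\begin{equation}\label{alf}
\cL_c(x,y):=f(x)-\langle\lambda,h(x)\rangle+\frac c2\|h(x)\|^2+\frac1{2c}\big(\|\Pi_K(\mu-cg(x))\|^2-\|\mu\|^2\big),
\end{equation}
where $\Pi_K$ is the projection onto $K$. The method of multipliers of Hestenes \cite{hestenes}, Powell \cite{powell} and Rockafellar \cite{roc} is gradient ascent on the local dual function $\vartheta_c(y):=\min_x\cL_c(x,y)$. For fixed $c$ it converges linearly; see Sun et al.\ \cite{ssz} for NLSDP.

A second-order method of multipliers applies Newton's method to $\vartheta_c$ instead. For equality constraints this is classical \cite{bertsekas}. With a conic constraint, $\nabla\vartheta_c$ is not differentiable, and one needs the nonsmooth Newton methods of Kummer \cite{kummer} and Qi and Sun \cite{qs93}. Chen and Liao \cite{chenliao} treated NLP, and Chen, Zhu and Zhao \cite{czz} treated all three kinds of cones. They proved local superlinear convergence for fixed $c$ under constraint nondegeneracy and the strong second-order sufficient condition, without strict complementarity. Closely related Newton steps are used in the nearest correlation matrix method of Qi and Sun \cite{qs06} and in the SDP solver of Zhao et al.\ \cite{sdpnal}.

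These results rest on the strong semismoothness of $\Pi_K$, which Sun and Sun \cite{sunsun} proved for the positive semidefinite cone:
\begin{equation}\label{strong}
\|\Pi_K(Z+H)-\Pi_K(Z)-WH\|\le C_Z\|H\|^2,\quad W\in\partial_B\Pi_K(Z+H).
\end{equation}
It is applied at $Z=\mu^*-cg(x^*)$. The constant $C_Z$ is of the order $1/\delta$, where the \emph{gap} $\delta$ is the smallest modulus of a nonzero eigenvalue of $Z$. Already for the scalars $Z=\delta$ and $H=-2\delta$, the left side of \eqref{strong} equals $|H|/2$. Thus the theory admits eigenvalues that are exactly zero, but it gives no superlinear estimate while the error exceeds the gap. The gap is not controlled by the conditioning of the problem, and an arbitrarily small change of the data can make it arbitrarily small when strict complementarity fails. For a family of equally well-conditioned problems, the iteration bound that remains is the bound $O(\log(1/\varepsilon))$ of a first-order method. This leaves open whether the second-order update has any advantage that holds uniformly over the family.

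Later work has gone in other directions. Feng et al.\ \cite{fdl} and Bao et al.\ \cite{bdfl} weakened the regularity assumptions for NLSDP. Their methods identify the zero eigenvalues, so the fast phase again starts below the gap. Alphonse et al.\ \cite{leap} proved global sublinear and linear rates for a regularized semismooth Newton method, with a superlinear phase that is asymptotic. Dai et al.\ \cite{dai} proved a bound for a smoothing Newton method that is linear in $\log(1/\varepsilon)$ and grows with the rank of the cone. Hinterm\"uller and Ulbrich \cite{hu} proved mesh independence for discretizations of a fixed, strictly complementary problem with pointwise constraints. Explicit superlinear rates are known for quasi-Newton methods on smooth functions, by Rodomanov and Nesterov \cite{rn}. We know of no superlinear rate for a multiplier method or a semismooth Newton method in semidefinite programming that is uniform in the gap.

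In this paper we prove such rates. Put $\ell:=\log(1/\varepsilon)$. For a bounded initial error, the constants below depend only on one condition number $\kappa$, which quantifies the assumptions of \cite{czz}.
\begin{itemize}
\item If the conic constraint is kept in the subproblem and $\lambda$ receives the Newton update, then $O(m\ell/\log\ell)$ updates suffice, whatever the gap, the size of the cone and the number of variables (Theorem \ref{main}). This is the main result. The order $\ell/\log\ell$ is optimal among deterministic methods that use local information on the dual function (Theorem \ref{lower}).
\item If all the multipliers receive the Newton update, as in \cite{czz}, then $O((q+1)\log(2+\ell/(q+1)))$ updates suffice. Here $q$ is the number of small nonzero eigenvalues, whose sizes are irrelevant (Theorem \ref{full}). For this method there is no superlinear rate that is independent of $q$ (Proposition \ref{chain}).
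\item On a subproblem $\min_x\cL_c(x,y)$ with $n$ variables, $k$ semismooth Newton steps reduce the error by a factor $O\big((Cn\log(2k)/k)^{k/2}\big)$, whatever the gap and the size of the cone (Theorem \ref{sub}).
\end{itemize}
The methods use a line search, and the bounds hold from every starting point when the assumptions hold globally.

The proofs accept that a Newton step can be poor at a given distance from the solution, and bound the number of distance scales at which this happens. Counting scales is familiar from quantitative differentiation \cite{dorronsoro}, where it is done on average over the base point, and from the work of Vavasis and Ye \cite{vy} on linear programming. Here the count is needed at every base point and for noncommuting matrices. It must also pass through the solution mapping of a nonlinear conic subproblem. We treat perturbations as congruences, an idea from relative perturbation theory \cite{ei}. A theorem of Hein\"avaara \cite{heinavaara}, by which $t\mapsto\|\Pi_K(Z+tH)\|^2$ is a mixture of its scalar analogues, suggested that a dimension-free count might exist. We do not use that theorem.

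Section \ref{sec2} collects the notation and the properties of the line search. Section \ref{sec3} presents the three methods and an estimate common to them. Sections \ref{sec4}, \ref{sec5} and \ref{sec6} derive the three upper bounds, Section \ref{sec7} gives the lower bounds, and Section \ref{sec8} concludes. The two matrix estimates are proved in the appendices.

\section{Notation and preliminaries}\label{sec2}
\subsection{Notation}
We write $\cJ F$ for the derivative of a mapping $F$, $\nabla F$ for its adjoint, and $\partial_BF(u)$ for the set of limits of $\cJ F(u^k)$ along points of differentiability $u^k\to u$. The open ball of radius $\varrho\in(0,\infty]$ about $u$ is $\B_\varrho(u)$. The set of self-adjoint operators with spectrum in $[1/\kappa,\kappa]$ is $\U_\kappa$. Linear mappings carry the operator norm. For a matrix, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\circ$ is the entrywise product. The space of symmetric $p\times p$ matrices is $\cS^p$, and $\Pi$ is the projection onto the positive semidefinite cone $\cS^p_+$. We put $Y_\pm:=\Pi(\pm Y)$.

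To treat all the cones at once, we assume throughout that
$$
\cZ\subseteq\cS^p\ \mbox{is a subspace that contains $I$ and is closed under squaring},\qquad K=\cZ\cap\cS^p_+.
$$
Diagonal matrices give the nonnegative orthant, and block diagonal matrices give products of cones. For the second-order cone in $\R^{s}\times\R$, take anticommuting traceless matrices $E_1,\dots,E_s\in\cS^p$ with $E_i^2=I$, which exist for $p=2^s$. The isometry $(\bar\mu,\dot\mu)\mapsto p^{-1/2}(\dot\mu I+\sum_i\bar\mu_iE_i)$ then gives the required form. This embedding is used only in the analysis, and none of our constants depends on $p$.

The subspace $\cZ$ contains all polynomials in any of its elements. Hence $\Pi_K$ is the restriction of $\Pi$ to $\cZ$, and $K$ is self-dual in $\cZ$. If $\Pi_K$ is differentiable at $Y$, then $Y$ is nonsingular (consider $Y+tI$), so $\Pi$ is differentiable at $Y$. Therefore every $W\in\partial_B\Pi_K(Y)$ is the restriction of an element of $\partial_B\Pi(Y)$. These operators are self-adjoint and satisfy $0\preceq W\preceq I$ \cite{msz}. Since $\Pi_K$ is semismooth \cite{sunsun}, each directional derivative $\Pi_K'(Y;H)$ equals $WH$ for some $W\in\partial_B\Pi_K(Y)$ \cite{qi93}.

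Outside the appendices, $C$ and the constants in $O(\cdot)$ depend only on $\kappa\ge2$, unless stated otherwise. They may change from line to line.

\subsection{A nonsmooth Newton method with line search}
\begin{definition}
A $C^1$ function $\phi$ on an open convex set is \emph{$\kappa$-regular} if, for any two points $v,v'$ of the set, $\nabla\phi(v')-\nabla\phi(v)=U(v'-v)$ for some $U\in\U_\kappa$.
\end{definition}
Such a function is strongly convex with modulus $1/\kappa$, and its gradient is $\kappa$-Lipschitz. We minimize it as follows.

\begin{algorithm}[ht]
\caption{A nonsmooth Newton method with line search.}\label{alg}
Given $v^0$. For $k=0,1,\dots$,
\begin{itemize}
\item[\bf1.] choose $U_k\in\U_\kappa$ and put $d^k:=-U_k^{-1}\nabla\phi(v^k)$;
\item[\bf2.] find the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\phi(v^k+td^k)\le\phi(v^k)+\frac t4\langle\nabla\phi(v^k),d^k\rangle$;
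\item[\bf3.] let $v^{k+1}$ be whichever of $v^k+td^k$ and $v^k+d^k$ has the smaller value of $\phi$.
\end{itemize}
\end{algorithm}

Step 3 needs no additional evaluation of $\phi$. If $v^*$ is the minimizer, we put
$$
r_k:=\|v^k-v^*\|,\qquad\Delta_k:=\sqrt{2(\phi(v^k)-\phi(v^*))},\qquad
\omega_k:=\frac{\|\nabla\phi(v^k)-U_k(v^k-v^*)\|}{r_k},
$$
with $\omega_k:=0$ if $r_k=0$. We denote by $N(\varepsilon)$ the number of indices $k$ with $r_k>\varepsilon$, and we always assume that $\ell=\log(1/\varepsilon)\ge2$.

\begin{lemma}\label{ls}
Let $\phi$ be $\kappa$-regular on a set containing $\B_{3\kappa^3r_0}(v^*)$. Then Algorithm \ref{alg} is well defined, and the following hold.
\begin{itemize}
\item[\rm(a)] $\kappa^{-1/2}r_k\le\Delta_k\le\kappa^{1/2}r_k$ and $\Delta_{k+1}\le\min\{1-1/(8\kappa^4),\,\kappa^2\omega_k\}\Delta_k$. In particular, $r_j\le\kappa r_k$ for $j\ge k$.
\item[\rm(b)] For $0<a\le b$, at most $C(1+\log(b/a))$ indices $k$ satisfy $a\le r_k\le b$. In particular, $N(\varepsilon)\le C(\log(2+r_0)+\ell)$.
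\end{itemize}
\end{lemma}
\begin{proof}
The first two inequalities follow from regularity. As long as $\phi$ decreases, $r_k\le\kappa r_0$ and $\|d^k\|\le\kappa^2r_k$, so all trial points lie in the ball. We have
$$
-\langle\nabla\phi(v^k),d^k\rangle\ge\max\{\|d^k\|^2/\kappa,\ \Delta_k^2/\kappa^2\}.
$$
By the first bound, every $t\le\kappa^{-2}$ passes the test in Step 2, so the accepted $t$ is at least $1/(2\kappa^2)$. By the second bound, $\Delta_{k+1}^2\le(1-1/(4\kappa^4))\Delta_k^2$. Moreover, $\|v^k+d^k-v^*\|\le\kappa\omega_kr_k$, so Step 3 gives $\Delta_{k+1}\le\kappa^2\omega_k\Delta_k$. This proves (a). Part (b) follows from the geometric decrease of $\Delta_k$.
\end{proof}

\section{Second-order methods of multipliers}\label{sec3}
Put $G:=(h,g)$, $\cL_0(x,y):=f(x)-\langle y,G(x)\rangle$ and
$$
y^+=y^+(x,y):=\big(\lambda-ch(x),\ \Pi_K(\mu-cg(x))\big).
$$
Then
\begin{equation}\label{grads}
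\nabla_x\cL_c(x,y)=\nabla_x\cL_0(x,y^+),\qquad\nabla_y\cL_c(x,y)=(y^+-y)/c.
\end{equation}
Let $(x^*,y^*)$ be a Karush--Kuhn--Tucker pair of \eqref{op}, that is, a common zero of these two gradients. For $W\in\partial_B\Pi_K(\mu-cg(x))$, define $\widehat W(\lambda',\mu'):=(\lambda',W\mu')$ and
\begin{align*}
\cA_c(x,y,W)&:=\nabla^2_{xx}\cL_0(x,y^+)+c\nabla G(x)\widehat W\cJ G(x),\\
V_c(x,y,W)&:=-\widehat W\cJ G(x)\,\cA_c(x,y,W)^{-1}\nabla G(x)\widehat W-c^{-1}(I-\widehat W).
\end{align*}
These are the operators used in \cite{ssz,czz}. We make the following assumption.

\begin{assumption}\label{ass}
There are $\kappa\ge2$ with $1/\kappa\le c\le\kappa$, an open convex set $O\supseteq\B_{1/\kappa}(x^*)$, and a ball $\cN=\B_\varrho(y^*)$ with $1/\kappa\le\varrho\le\infty$, such that the following hold for all $x\in O$, $y\in\cN$ and $W\in\partial_B\Pi_K(\mu-cg(x))$.
\begin{itemize}
\item[\rm(i)] $\|\cJ G(x)\|\le\kappa$, and both $\cJ G(\cdot)$ and $\nabla^2_{xx}\cL_0(\cdot,y^+(x,y))$ are $\kappa$-Lipschitz on $O$.
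\item[\rm(ii)] $\cA_c(x,y,W)\in\U_\kappa$, and $\cL_c(\cdot,y)$ has a minimizer $\bfx_c(y)$ on $O$.
\item[\rm(iii)] If $x=\bfx_c(y)$, then $-V_c(x,y,W)\in\U_\kappa$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem}
(a) Suppose that constraint nondegeneracy and the strong second-order sufficient condition hold at $x^*$, and that $c$ is large. By \cite[Sections 4--6]{czz}, all the operators $\cA_c(x^*,y^*,W)$ and $-V_c(x^*,y^*,W)$ are positive definite. The mapping $\partial_B\Pi_K$ is bounded and outer semicontinuous, and $\bfx_c$ exists and is continuous near $y^*$ \cite[Proposition 1]{ssz}. Hence Assumption \ref{ass} holds for some $\kappa$. It only gives a name to the constants and radii in the hypotheses of \cite{czz}.

(b) The number $\kappa$ controls neither the gap nor the dimensions. For example, let $\nabla^2f$ be $\kappa_0$-Lipschitz with values in $\U_{\kappa_0}$, and let $G$ be affine with $\cJ G\nabla G\in\U_{\kappa_0}$. Since $\widehat W^2+I-\widehat W\succeq\frac34I$, the assumption holds with $O=\cX$, $\varrho=\infty$ and a number $\kappa$ that depends only on $\kappa_0$ and $c$. By choosing the linear part of $f$ and the constant part of $G$, one can make $\mu^*-cg(x^*)$ any element of $\cZ$.
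\end{remark}

Assumption \ref{ass} is in force until the end of Section \ref{sec6}. We put $\vartheta_c(y):=\cL_c(\bfx_c(y),y)$ for $y\in\cN$.

\begin{lemma}\label{reg}
{\rm(a)} For $y\in\cN$, the function $\cL_c(\cdot,y)$ is $\kappa$-regular on $O$. The mapping $\bfx_c$ is $\kappa^2$-Lipschitz, and $\bfx_c(y^*)=x^*$.

{\rm(b)} The function $-\vartheta_c$ is $\kappa$-regular on $\cN$ with minimizer $y^*$, and $\nabla\vartheta_c(y)=\nabla_y\cL_c(\bfx_c(y),y)$.

{\rm(c)} For $\lambda\in\B_{\varrho/\kappa}(\lambda^*)$, the function $\vartheta_c(\lambda,\cdot)$ has a unique maximizer $\mu_c(\lambda)$, and $\|(\lambda,\mu_c(\lambda))-y^*\|\le\kappa\|\lambda-\lambda^*\|$. The maximal value is
\begin{equation}\label{partial}
\bar\vartheta_c(\lambda)=\min\Big\{f(x)-\langle\lambda,h(x)\rangle+\frac c2\|h(x)\|^2\ \Big|\ x\in O,\ g(x)\in K\Big\}.
\end{equation}
The function $-\bar\vartheta_c$ is $\kappa$-regular with minimizer $\lambda^*$, and $\nabla\bar\vartheta_c(\lambda)=\nabla_\lambda\vartheta_c(\lambda,\mu_c(\lambda))$.
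\end{lemma}
\begin{proof}
By \eqref{grads}, the derivatives of $\nabla_x\cL_c$ and $\nabla_y\cL_c$ at $(x,y)$ in a direction $(\xi,e)$ are
\begin{equation}\label{dir}
\cA_c(x,y,W)\xi-\nabla G(x)\widehat We\qquad\mbox{and}\qquad-\widehat W\cJ G(x)\xi-c^{-1}(I-\widehat W)e,
\end{equation}
for a suitable $W\in\partial_B\Pi_K(\mu-cg(x))$.

(a) Take $e=0$ and integrate along a segment. As $\{U\xi\mid U\in\U_\kappa\}$ is convex and compact, $\cL_c(\cdot,y)$ is $\kappa$-regular. The other claims follow because $\nabla_x\cL_c$ is $\kappa$-Lipschitz in $y$ and vanishes at $(x^*,y^*)$.

(b) The gradient formula is the envelope theorem, which applies since $\bfx_c$ is continuous. The curve $t\mapsto\bfx_c(y+te)$ has a derivative $\xi$ at almost every $t$. There the first expression in \eqref{dir} vanishes, so the second one equals $V_ce$. Integration gives regularity.

(c) Every $y=(\lambda,\mu)\in\cN$ with $\vartheta_c(y)\ge\vartheta_c(\lambda,\mu^*)$ satisfies $\|y-y^*\|\le\kappa\|\lambda-\lambda^*\|<\varrho$. This gives the first claim. For two points $y,y'$ of the graph of $\mu_c$, write $\nabla\vartheta_c(y')-\nabla\vartheta_c(y)=-U(y'-y)$ with $U\in\U_\kappa$. The $\mu$-component is zero, so $\mu_c$ is Lipschitz, and the envelope theorem applies. The $\lambda$-component is $-(U_{\lambda\lambda}-U_{\lambda\mu}U_{\mu\mu}^{-1}U_{\mu\lambda})(\lambda'-\lambda)$, and this Schur complement belongs to $\U_\kappa$.

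Finally, let $\mu=\mu_c(\lambda)$ and $x=\bfx_c(\lambda,\mu)$. Then $\mu=\Pi_K(\mu-cg(x))$. Thus $g(x)\in K$, and the last term of \eqref{alf} vanishes at $x$. That term is nonpositive at every $x'$ with $g(x')\in K$, which proves \eqref{partial}.
\end{proof}

We consider three instances of Algorithm \ref{alg}. Each produces pairs $(x^k,y^k)$ and uses an arbitrary $W_k\in\partial_B\Pi_K(\mu^k-cg(x^k))$.
\begin{itemize}
\item[\bf(P)] \emph{The partial method.} Here $\phi=-\bar\vartheta_c$, $v^k=\lambda^k$, $y^k=(\lambda^k,\mu_c(\lambda^k))$ and $x^k=\bfx_c(y^k)$. So $x^k$ solves \eqref{partial}, with multiplier $\mu^k$. With $V=V_c(x^k,y^k,W_k)$, we take $U_k=-(V_{\lambda\lambda}-V_{\lambda\mu}V_{\mu\mu}^{-1}V_{\mu\lambda})$. This is the second-order version of the method of multipliers with partial elimination of constraints \cite{bertsekas}.
\item[\bf(F)] \emph{The full method.} Here $\phi=-\vartheta_c$, $v^k=y^k$, $x^k=\bfx_c(y^k)$ and $U_k=-V_c(x^k,y^k,W_k)$. With unit steps this is the algorithm of \cite{czz}.
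\item[\bf(S)] \emph{The subproblem method.} Here $y^k=y\in\cN$ is fixed, $\phi=\cL_c(\cdot,y)$, $v^k=x^k$ and $U_k=\cA_c(x^k,y,W_k)$.
\end{itemize}

We now state the estimate that replaces \eqref{strong}. Fix $Z\in\cZ$, and put
$$
D_r(H):=\frac{\Pi(Z+rH)-\Pi(Z)}r,\quad r>0.
$$
For $\rho\ge0$, let $\cU(\rho)\subseteq\R^p$ be the span of the eigenvectors of $Z$ whose eigenvalues have modulus at most $\rho$.

\begin{definition}\label{defchi}
A \emph{splitting} of $H\in\cZ$ is a representation
\begin{equation}\label{split}
H=\sum_iu_iv_i^T+BZ+E,\qquad u_i\in\R^p,\quad v_i\in\cU(\rho_i),\quad B,E\in\R^{p\times p},
\end{equation}
with a finite sum. For $0<a\le b$, its \emph{cost} is $a^{-1}(\sum_i\rho_i^2)^{1/2}+b\|B\|_2+\|E\|$. We denote the infimum of the costs of all splittings by $\chi_{a,b}(H)$.
\end{definition}

In a splitting of small cost, the first part of $H$ acts where $Z$ is negligible at the scale $a$, and the second part is small relative to $Z$ at the scale $b$. Clearly,
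\begin{equation}\label{subadd}
\chi_{a,b}(H)\le\|H\|,\qquad\chi_{a,b}(H+H')\le\chi_{a,b}(H)+\chi_{a,b}(H').
\end{equation}
The next two results are proved in Appendices \ref{appA} and \ref{appB}. The first says that $\chi$ controls the error of the Newton linearization. The second says that $\chi$ is small at most scales.

\begin{theorem}\label{key}
There is an absolute constant $C_0$ such that, for all $Z,H\in\cZ$, $r,r'\in[a,b]$ and $W\in\partial_B\Pi_K(Z+rH)$,
$$
\|D_r(H)-WH\|+\|D_r(H)-D_{r'}(H)\|\le C_0(1+\|H\|)\,\chi_{a,b}(H).
$$
\end{theorem}

\begin{proposition}\label{measure}
For all $Z\in\cZ$ and $M\in\cS^p_+$, there is a finitely supported nonnegative measure $\nu$ on $[0,\infty)$, of total mass $\tr M$, with the following property. If $H\in\cZ$, $H^2\preceq M$, $0<a\le b$ and $\Lambda\ge1$, then
$$
\chi_{a,b}(H)\le\frac{1+3\sqrt{\tr M}}\Lambda+\nu\big([a/\Lambda,\ b\Lambda^2]\big)^{1/2}.
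$$
\end{proposition}

To apply these results, let $(\bar x,\bar y):=(x^*,y^*)$ for (P) and (F), and $(\bar x,\bar y):=(\bfx_c(y),y)$ for (S). From now on,
$$
Z:=\bar\mu-cg(\bar x),\qquad H_k:=\big(\mu^k-cg(x^k)-Z\big)/r_k.
$$

\begin{theorem}\label{defect}
For each of the three methods and each $k$ with $r_k>0$,
$$
\|H_k\|\le C\qquad\mbox{and}\qquad\omega_k\le C\big(\chi_{r_k,r_k}(H_k)+r_k\big).
$$
\end{theorem}
\begin{proof}
We omit the index $k$ and put $\xi:=x-\bar x$ and $e:=y-\bar y$. By Lemma \ref{reg}, $\|\xi\|+\|e\|\le Cr$, so $\|H\|\le C$. Let $\delta:=r\chi_{r,r}(H)+r^2$ and $\bar y^+:=y^+(\bar x,\bar y)$. Theorem \ref{key} and the expansion $G(x)-G(\bar x)=\cJ G(x)\xi+O(r^2)$ give
\begin{equation}\label{e1}
y^+-\bar y^+=\widehat W(e-c\cJ G(x)\xi)+O(\delta).
\end{equation}
We have $\nabla_x\cL_0(\bar x,\bar y^+)=0$ and $\|y^+-\bar y^+\|\le Cr$. So Assumption \ref{ass}(i) gives
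\begin{align}
\nabla_x\cL_c(x,y)&=\nabla^2_{xx}\cL_0(x,y^+)\xi-\nabla G(x)(y^+-\bar y^+)+O(r^2)\nonumber\\
&=\cA_c(x,y,W)\xi-\nabla G(x)\widehat We+O(\delta).\label{e2}
\end{align}
For (S) we have $e=0$, and this is the claim.

For (P) and (F), the left side of \eqref{e2} is zero and $\bar y^+=\bar y$. Solving \eqref{e2} for $\xi$ and substituting in \eqref{e1}, we obtain
$$
R:=\nabla\vartheta_c(y)-Ve=c^{-1}(y^+-\bar y^+-e)-Ve=O(\delta),\qquad V:=V_c(x,y,W).
$$
This is the claim for (F). For (P) we have $\nabla_\mu\vartheta_c(y)=0$, and hence $\omega r=\|R_\lambda-V_{\lambda\mu}V_{\mu\mu}^{-1}R_\mu\|\le C\delta$.
\end{proof}

\section{The partial method}\label{sec4}
In the partial method, $H_k$ comes from the solution of the conic subproblem \eqref{partial}. It depends on the scale $r_k$ in a nonlinear way, and Proposition \ref{measure} does not apply to it directly. We therefore represent it as the limit of a linearly convergent first-order iteration, and follow that iteration at all scales simultaneously. The iteration is only a device of the proof.

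\subsection{Preliminaries on fixed-point iterations}
Let $\cW$ be a Euclidean space, $d\in\cW$, $\sigma\ge2$ and $0<\eta\le\frac12$. Let $\cT_1:\cW\to\cW$, $\cT_2:\cZ\to\cW$ and $\cT_3:\cW\to\cZ$ be linear mappings of norm at most $\sigma$. Put
\begin{equation}\label{Phi}
\Phi_r(w):=\cT_1w+\cT_2D_r(\cT_3w)+d.
\end{equation}

\begin{definition}
A point $\bar w\in\cW$ is \emph{attracting at the scale $r$} if there is a $\sigma$-Lipschitz function $\cE$ on $\cW$ such that $\cE(0)\le\sigma$, $\cE(w)\ge\|w-\bar w\|$ for all $w$, and
\begin{equation}\label{lyap}
\cE(\Phi_r(w))\le(1-1/\sigma)\cE(w)+\eta\quad\mbox{whenever }\cE(w)\le\sigma.
\end{equation}
\end{definition}

\begin{proposition}\label{tree}
There are a constant $C$ depending only on $\sigma$, a number $\Lambda\in[1,\eta^{-C}]$ depending only on $\sigma$ and $\eta$, and a set $\Sigma\subset(0,\infty)$ of at most $\eta^{-C}$ points, with the following property. If $[r/\Lambda,r\Lambda^2]\cap\Sigma=\emptyset$ and $\bar w$ is attracting at the scale $r$, then $\chi_{r,r}(\cT_3\bar w)\le C\eta$.
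\end{proposition}
\begin{proof}
Let $\delta_j:=\sigma(1-1/(2\sigma))^j$, and let $J\ge0$ be the first index with $\delta_J\le4\sigma\eta$. Then $J\le1+2\sigma\log(1/\eta)$ and $\delta_J\ge\eta$. Choose $\theta\in(0,1]$, depending only on $\sigma$, and $\Lambda$ such that
\begin{equation}\label{par}
3\sigma C_0(1+2\sigma^2)\theta\le\frac1{4\sigma^2},\qquad\Lambda=\frac{7\sigma^2(J+1)}{\theta\eta}.
\end{equation}
The \emph{core} of an open interval $I$ is $I^\circ:=\{r\mid[r/\Lambda,r\Lambda^2]\subset I\}$. We call $I$ \emph{live} if some point is attracting at some scale in $I^\circ$.

We construct finite sets $\emptyset=\Sigma_0\subseteq\dots\subseteq\Sigma_J$. To each live component $I$ of $(0,\infty)\setminus\Sigma_j$ we attach points $w_0=0,w_1,\dots,w_j$ with two properties.
\begin{itemize}
\item[(1)] $\cE(w_i)\le\delta_i$ for all $i\le j$ and all functions $\cE$ associated with an attracting point at a scale in $I^\circ$.
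\item[(2)] $\bar\nu_j(I)\le\theta^2\delta_j^2$. Here $\bar\nu_j:=\sum_{i=1}^j4^{j-i}\nu_i$, and $\nu_i$ is the measure of Proposition \ref{measure} for $M=F_i^2$, where $F_i:=\cT_3(w_i-w_{i-1})$.
\end{itemize}
Both hold for $j=0$. Suppose that they hold for some $j\le J$, and let $I$ be live. By (1), $\|F_i\|\le2\sigma\delta_{i-1}$ and $\|\cT_3w_j\|\le2\sigma^2$. By (2), $\nu_i(I)^{1/2}\le2^{i-j}\theta\delta_j$. For $a\le b$ in $I^\circ$ we have $[a/\Lambda,b\Lambda^2]\subset I$. So \eqref{subadd} and Proposition \ref{measure} give
\begin{equation}\label{chij}
\chi_{a,b}(\cT_3w_j)\le\sum_{i=1}^j\Big(\frac{7\sigma^2}\Lambda+2^{i-j}\theta\delta_j\Big)\le3\theta\delta_j.
\end{equation}

If $j<J$, pick any $r'\in I^\circ$ and put $w_{j+1}:=\Phi_{r'}(w_j)$. By Theorem \ref{key}, \eqref{chij} and \eqref{par},
$$
\|\Phi_r(w_j)-w_{j+1}\|\le\frac{\delta_j}{4\sigma^2}\quad\mbox{for every }r\in I^\circ.
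$$
Hence every function $\cE$ in (1) satisfies
$$
\cE(w_{j+1})\le\Big(1-\frac1\sigma\Big)\delta_j+\eta+\frac{\delta_j}{4\sigma}\le\delta_{j+1},
$$
because $\eta<\delta_j/(4\sigma)$. It follows that $\|F_{j+1}\|\le2\sigma\delta_j$, and so
$$
\bar\nu_{j+1}(I)\le4\theta^2\delta_j^2+4\sigma^2\delta_j^2\le32\sigma^2\delta_{j+1}^2.
$$
Scan the atoms of $\bar\nu_{j+1}$ in $I$ from left to right. Cut $I$ at an atom whenever the mass accumulated since the last cut, including that atom, exceeds $\theta^2\delta_{j+1}^2$. There are at most $32\sigma^2/\theta^2$ cuts, and each remaining open interval satisfies (2) for $j+1$. Its core lies in $I^\circ$, so it also satisfies (1). We obtain $\Sigma_{j+1}$ by adding to $\Sigma_j$ the cuts of all live components.

The set $\Sigma:=\Sigma_J$ has at most $(1+32\sigma^2/\theta^2)^J\le\eta^{-C}$ points. If $r$ and $\bar w$ are as in the statement, then $r$ lies in the core of a live component at the last stage. By \eqref{subadd}, \eqref{chij} and (1), $\chi_{r,r}(\cT_3\bar w)\le3\theta\delta_J+\sigma\delta_J\le C\eta$.
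\end{proof}

\subsection{Main results}
\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds, $m\ge1$ and $r_0=\|\lambda^0-\lambda^*\|\le\varrho/(3\kappa^4)$. Then the partial method {\rm(P)} satisfies $\|(x^k,y^k)-(x^*,y^*)\|\le Cr_k$ and
$$
N(\varepsilon)\le C\left(\log(2+r_0)+\frac{m\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right),
$$
where $C$ depends only on $\kappa$.
\end{theorem}
\begin{proof}
Lemmas \ref{ls} and \ref{reg} show that the method is well defined and give the first claim. Put $\sigma:=12\kappa^8$ and $s:=1/(6\kappa^7)$. Let $0<\eta\le\eta_0$, where $\eta_0$ is small and depends only on $\kappa$. In Steps 1 and 2 we fix an index $k$ with $0<r:=r_k\le\eta^2$, and write $\lambda:=\lambda^k=\lambda^*+ru$ with $\|u\|=1$.

{\bf Step 1. A first-order iteration.} For $(x,\mu)$ within $O(r)$ of $(x^*,\mu^*)$, consider the step
\begin{equation}\label{ah}
x':=x-\kappa^{-1}\nabla_x\cL_c(x,\lambda,\mu),\qquad\mu':=\mu+s\nabla_\mu\cL_c(x,\lambda,\mu).
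\end{equation}
Put $A:=\|x-\bfx_c(\lambda,\mu)\|$ and $B:=\|\mu-\mu^k\|$, and define $A'$ and $B'$ in the same way from $(x',\mu')$. The vector $\nabla_\mu\cL_c(x,\lambda,\mu)$ is within $\kappa A$ of $\nabla_\mu\vartheta_c(\lambda,\mu)$. The latter equals $-U(\mu-\mu^k)$ for some $U\in\U_\kappa$. With Lemma \ref{reg}(a), this gives
$$
B'\le(1-s/\kappa)B+s\kappa A,\qquad\|\mu'-\mu\|\le s\kappa(A+B),\qquad A'\le(1-\kappa^{-2})A+s\kappa^3(A+B).
$$
By the choice of $s$,
\begin{equation}\label{contr}
A'+2\kappa^4B'\le(1-1/\sigma)(A+2\kappa^4B).
\end{equation}

{\bf Step 2. Rescaling.} Let $\cW:=\cX\times\cZ$, and write $(x,\mu)=(x^*,\mu^*)+rw$ with $w=(\xi,\upsilon)$. Let $\bar w$ correspond to $(x^k,\mu^k)$, and put $\cE(w):=(A+2\kappa^4B)/r$. To define $\cE$ on all of $\cW$, we replace $\mu$ in the definition of $A$ by its projection onto the closed ball of radius $1/(2\kappa)$ about $\mu^*$. This has no effect within $O(r)$ of $\mu^*$. By Lemma \ref{reg}, $\cE$ is $\sigma$-Lipschitz, $\cE(w)\ge\|w-\bar w\|$, and $\cE(0)\le\kappa^2+2\kappa^5\le\sigma$. In particular, $\cE(w)\le\sigma$ implies $\|w\|\le2\sigma$.

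Put $\cT_3w:=\upsilon-c\cJ g(x^*)\xi$ and $Q:=\nabla^2_{xx}\cL_0(x^*,y^*)+c\nabla h(x^*)\cJ h(x^*)$. For $\|w\|\le2\sigma$ we have
\begin{equation}\label{lin}
\mu-cg(x)=Z+r\cT_3w+O(r^2),\qquad\Pi_K(\mu-cg(x))=\mu^*+rD_r(\cT_3w)+O(r^2).
\end{equation}
By \eqref{grads}, the step \eqref{ah} sends $w$ to
\begin{equation}\label{scaled}
\Big(\xi-\frac1\kappa\big[Q\xi-\nabla h(x^*)u-\nabla g(x^*)D_r(\cT_3w)\big],\ \ \upsilon+\frac sc\big[D_r(\cT_3w)-\upsilon\big]\Big)+O(r).
\end{equation}
Fix an $\eta^2$-net of the unit sphere of $\R^m$ with at most $(3/\eta^2)^m$ points. Replace $u$ in \eqref{scaled} by a nearest net point and drop the term $O(r)$. We obtain a mapping of the form \eqref{Phi}. Its operators $\cT_1,\cT_2,\cT_3$ have norm at most $\sigma$ and do not depend on $k$, and $d$ depends only on the net point. The replacement changes the value of $\cE$ by at most $C\eta^2\le\eta$. Hence \eqref{contr} gives \eqref{lyap}, and $\bar w$ is attracting at the scale $r$.

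Let $\Sigma$ be the union, over the net, of the sets of Proposition \ref{tree}. It has at most $\eta^{-Cm}$ points. By \eqref{lin}, $H_k=\cT_3\bar w+O(r)$. So Proposition \ref{tree}, \eqref{subadd} and Theorem \ref{defect} give
\begin{equation}\label{good}
\omega_k\le C\eta\quad\mbox{whenever}\quad0<r_k\le\eta^2\ \mbox{ and }\ [r_k/\Lambda,r_k\Lambda^2]\cap\Sigma=\emptyset.
\end{equation}

{\bf Step 3. Counting.} By Lemma \ref{ls}, at most $C(\log(2+r_0)+\log(1/\eta))$ indices satisfy $r_k>\eta^2$. Each point of $\Sigma$ lies in $[r_k/\Lambda,r_k\Lambda^2]$ for at most $C\log(1/\eta)$ indices. For every other index with $r_k>\varepsilon$, \eqref{good} and Lemma \ref{ls}(a) give $\Delta_{k+1}\le\sqrt\eta\,\Delta_k$ and $\kappa^{-1/2}\varepsilon\le\Delta_k\le\kappa^{-1/2}$. As $\Delta_k$ is decreasing, there are at most $1+2\ell/\log(1/\eta)$ such indices. Thus there is $C_1$, depending only on $\kappa$, such that
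$$
N(\varepsilon)\le C\log(2+r_0)+\eta^{-C_1m}+\frac{2\ell}{\log(1/\eta)}\quad\mbox{for all }0<\eta\le\eta_0.
$$
Take $\eta:=\ell^{-1/(2C_1m)}$. If $\eta\le\eta_0$, the last two terms equal $\sqrt\ell+4C_1m\ell/\log\ell$, and the claim follows. Otherwise $\log\ell\le Cm$, and the claim follows from Lemma \ref{ls}(b).
\end{proof}

\section{The full method}\label{sec5}
Let $q$ be the number of nonzero eigenvalues of $Z=\mu^*-cg(x^*)$ of modulus less than $1/\kappa$, counted with multiplicity.

\begin{theorem}\label{full}
Suppose that Assumption \ref{ass} holds and $r_0=\|y^0-y^*\|\le\varrho/(3\kappa^3)$. Then the full method {\rm(F)} satisfies
$$
N(\varepsilon)\le C\left(\log(2+r_0)+(q+1)\log\Big(2+\frac{\log(1/\varepsilon)}{q+1}\Big)\right),
$$
where $C$ depends only on $\kappa$.
\end{theorem}
\begin{proof}
Let $z_1\le\dots\le z_q$ be the moduli of these eigenvalues. Put $z_{q+1}:=1/\kappa$, $s_0:=0$ and $s_j:=(z_1^2+\dots+z_j^2)^{1/2}$. Fix $j\in\{0,\dots,q\}$, and let $P$ project onto the span of $\ker Z$ and of the eigenvectors belonging to $z_1,\dots,z_j$. With the pseudo-inverse $Z^\dagger$, the splitting $H_k=H_kP+(H_k(I-P)Z^\dagger)Z$ gives $\chi_{r,r}(H_k)\le s_j/r+Cr/z_{j+1}$. It follows that
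$$
\chi_{r,r}(H_k)\le C(s_j/r+r/s_{j+1}).
$$
Indeed, if $z_{j+1}\ge s_j$, then $s_{j+1}\le\sqrt2z_{j+1}$. Otherwise $s_{j+1}\le\sqrt2s_j$, so the bracket is at least $1$ and \eqref{subadd} applies.

Put $t_j:=\max\{\varepsilon,\min\{s_j,1/\kappa\}\}$, so that $t_0=\varepsilon$ and $1/\kappa\le t_{q+1}\le1$. Suppose that $t_j<t_{j+1}$. Then $s_j\le t_j$ and $t_{j+1}\le s_{j+1}$. By Theorem \ref{defect} and Lemma \ref{ls}(a), there is $C_2\ge1$ with
$$
r_{k+1}\le C_2\max\{t_j,\ r_k^2/t_{j+1}\}\quad\mbox{for all }k.
$$
We count the indices with $t_j<r_k\le t_{j+1}$. By Lemma \ref{ls}(b), at most $C$ of them precede the first index with $C_2r_k/t_{j+1}\le\frac12$. From that index on, this ratio is bounded by the square of its previous value until $r_k\le C_2t_j$. This takes at most $C\log(2+\ell_j)$ steps, where $\ell_j:=\log(t_{j+1}/t_j)$. Afterwards $r_k\le\kappa C_2t_j$, which leaves at most $C$ indices.

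We now sum over $j$, using $\sum_j\ell_j\le\ell$ and the concavity of the logarithm. At most $C\log(2+r_0)$ further indices satisfy $r_k>t_{q+1}$.
\end{proof}

\section{The subproblem method}\label{sec6}
Fix $y\in\cN$, and let $n:=\dim\cX$. Let $A_1,\dots,A_n\in\cZ$ be the partial derivatives of $g$ at $\bar x=\bfx_c(y)$ in an orthonormal basis. Put $\tau:=\max\{1,\sum_i\|A_i\|^2\}$, so that $\tau\le\kappa^2n$.

\begin{theorem}\label{sub}
Suppose that parts {\rm(i)} and {\rm(ii)} of Assumption \ref{ass} hold for this $y$, and that $\B_{3\kappa^3r_0}(\bar x)\subseteq O$, where $r_0=\|x^0-\bar x\|$. Then the method {\rm(S)} satisfies
$$
\|x^k-\bar x\|\le\kappa r_0\left(C\,\frac{r_0^2+\tau\log(2k)}k\right)^{k/2}\quad\mbox{for all }k\ge1,
$$
where $C$ depends only on $\kappa$.
\end{theorem}
\begin{proof}
The regularity of $\cL_c(\cdot,y)$ and Theorem \ref{defect} for (S) use only the stated hypotheses. We may assume that $r_j>0$ for $j<k$. Put $M:=c^2\sum_iA_i^2$. By the Cauchy--Schwarz inequality, $(c\sum_i\xi_iA_i)^2\preceq M$ for every unit vector $\xi$. Each $H_j$ is within $O(r_j)$ of such a matrix $c\sum_i\xi_iA_i$. Theorem \ref{defect} and Proposition \ref{measure}, with $\Lambda=\sqrt k$, give
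$$
\omega_j^2\le C\big(r_j^2+\tau/k+\nu([r_j/\Lambda,r_j\Lambda^2])\big).
$$
The measure $\nu$ does not depend on $j$ and has mass at most $C\tau$. By Lemma \ref{ls}, $\sum_jr_j^2\le Cr_0^2$, and each point lies in at most $C\log(2k)$ of these intervals. Hence $\sum_{j<k}\omega_j^2\le C(r_0^2+\tau\log(2k))$. Since $\Delta_k\le\Delta_0\prod_{j<k}(\kappa^2\omega_j)$, the inequality of arithmetic and geometric means completes the proof.
\end{proof}

\begin{remark}
No constraint qualification is used here. For $\delta>0$, the theorem applies from every starting point to
$$
\phi(x)=\frac12\Big\|\Pi\Big(B+\sum_ix_iA_i\Big)\Big\|^2-\langle b,x\rangle+\frac\delta2\|x\|^2,
$$
with a constant that depends only on $\delta$ and on the norm of $x\mapsto\sum_ix_iA_i$. This is the form of a proximal augmented Lagrangian subproblem of a linear SDP. For $\delta=0$ it is the function minimized in \cite{qs06,sdpnal}, and the theorem applies on any ball about the minimizer where the generalized Hessians are uniformly positive definite.
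\end{remark}

\section{Lower bounds}\label{sec7}
By a \emph{local method} we mean a deterministic rule that produces points $\lambda_1,\lambda_2,\dots$, where $\lambda_{j+1}$ depends only on the germs of $\bar\vartheta_c$ at $\lambda_1,\dots,\lambda_j$. It may use values and one-sided derivatives of every order, with unlimited memory. On the instances below, the operator $U_k$ of (P) is a one-sided second derivative of $-\bar\vartheta_c$, and each iteration of (P) evaluates $\bar\vartheta_c$ at a bounded number of points. So (P), with a fixed choice of the side, is a local method. The proof uses a resisting oracle in the sense of Nemirovski and Yudin \cite{ny}.

\begin{theorem}\label{lower}
For every local method and every $k\ge1$, there is a convex quadratic instance of \eqref{op} with $m=1$, $K=\R^{6k}_+$ and $|\lambda^*|\le1$ on which, for $c=1$,
$$
|\lambda_j-\lambda^*|\ge(320k)^{-k},\quad j=1,\dots,k.
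$$
The instance satisfies Assumption \ref{ass} with $O=\cX$, $\varrho=\infty$ and an absolute constant $\kappa$. Hence a local method needs at least $(1-o(1))\,\ell/\log\ell$ points to guarantee accuracy $\varepsilon$.
\end{theorem}
\begin{proof}
Consider the problem in $(u,v)\in\R\times\R^p$
$$
\min\ \tfrac12u^2+\tfrac12\|v-v^0\|^2+f_0\quad\mbox{s.t.}\quad a_0u+\langle a,v\rangle=b,\quad v\ge0.
$$
By convex duality \cite{roc}, $-\bar\vartheta_1(\lambda)=\min_t\{\psi(t)+\frac12(t-\lambda)^2\}$, where
$$
\psi(t)=\tfrac12a_0^2t^2+\tfrac12\sum_i(v^0_i+a_it)_+^2-bt-\tfrac12\|v^0\|^2-f_0.
$$
Every function $\psi$ with $\psi'(t)=t+\sum_{i=1}^p\gamma_i(t-\tau_i)_+$ and $\sum_i|\gamma_i|\le\frac12$ arises in this way. Indeed, take $a_i=\sgn(\gamma_i)|\gamma_i|^{1/2}$ and $v_i^0=-a_i\tau_i$, and use $(t-\tau_i)_+=(t-\tau_i)+(\tau_i-t)_+$ when $\gamma_i<0$. We get $a_0^2\in[\frac12,1]$ and $\|a\|^2\le\frac12$, so Remark \ref{rem}(b) applies with an absolute constant.

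Let $\beta$ be the even continuous function with $\beta=1$ on $[0,\frac14]$, $\beta(\frac12)=-1$ and $\beta=0$ on $[1,\infty)$, which is affine on $[\frac14,\frac12]$ and on $[\frac12,1]$. Its integral is zero. It has six kinks, and the jumps of its slope have total size $40$. Put $\eta:=1/(80k)$, $d_j:=(\eta/4)^j$, $t_0:=0$ and $F_0(t):=t$. We construct $F_j$ and $t_j$ such that $F_j(t)=t-t_j$ on $I_j:=[t_j-d_j,t_j+d_j]$. We denote by $\psi_j$ the primitive of $F_j$ that equals $t^2/2$ for $|t|\ge1$.

Given $\lambda_{j+1}$, choose $t_{j+1}\in\{t_j-\eta d_j,\,t_j+\eta d_j\}$ with $|\lambda_{j+1}-t_{j+1}|\ge\eta d_j=4d_{j+1}$, and put
$$
F_{j+1}(t):=F_j(t)-(t_{j+1}-t_j)\,\beta\big((t-t_j)/d_j\big).
$$
Then $F_{j+1}(t)=t-t_{j+1}$ for $|t-t_j|\le d_j/4$, and in particular on $I_{j+1}$. We answer the query $\lambda_{j+1}$ using $\psi_{j+1}$. The point $t$ that attains the minimum in the formula for $\bar\vartheta_1(\lambda_{j+1})$ solves $t+F_{j+1}(t)=\lambda_{j+1}$. It lies outside $I_{j+1}$, since otherwise $|\lambda_{j+1}-t_{j+1}|\le2d_{j+1}$. Later steps change $\psi_{j+1}$ only inside $I_{j+1}$, so the answer remains correct.

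The final function $\psi_k$ has the required form, with $p=6k$ and $\sum_i|\gamma_i|=40k\eta=\frac12$. Its minimizer is $\lambda^*=t_k$, which lies in every $I_j$. Hence $|\lambda_j-\lambda^*|\ge3d_j\ge(320k)^{-k}$.
\end{proof}

The next example shows that Theorem \ref{main} has no analogue for the full method. It also shows that Theorem \ref{full} is sharp when $q$ is proportional to $\ell$.

\begin{proposition}\label{chain}
For every $p$ there is a strictly complementary instance with $K=\R^p_+$, satisfying Assumption \ref{ass} with $c=1$, $O=\cX$, $\varrho=\infty$ and an absolute constant $\kappa$, on which {\rm(F)} started at $0$ has $r_0\le1$ and $r_k\ge10^{-k-1}$ for all $k<p$. The same holds with unit steps.
\end{proposition}
\begin{proof}
Let $E$ be the adjacency matrix of the path on $p$ vertices, $P:=I-E/4$ and $\zeta_i:=10^{-i}$. Take $f(x)=\frac12\langle x,P^{-1}x\rangle+\langle\zeta,x\rangle$, $g(x)=x$ and $m=0$. Then $x^*=0$, $\mu^*=\zeta$, and Remark \ref{rem}(b) applies. It suffices to prove by induction that $\mu^k\le\zeta$ and that $\mu^k_i=0$ for $i>k$.

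Put $\hat\mu:=(\mu^k-x^k)_+$. Then $x^k=P(\hat\mu-\zeta)$, and so $\hat\mu=\frac12\big(\mu^k+\zeta-\frac14E(\zeta-\hat\mu)\big)_+$. The right side is a contraction in $\hat\mu$ that preserves the set $\{\hat\mu\le\zeta\}$. Hence $\hat\mu\le\zeta$, and $\hat\mu_i\le\zeta_i/2$ for $i>k$. For $i\ge k+2$ we get $x_i^k\ge-\zeta_i+\zeta_{i-1}/8>0$. So the diagonal $0$--$1$ matrix $W_k$ has $(W_k)_{ii}=0$ for these $i$.

Let $\tilde\mu:=\mu^k+d^k$ and $\tilde x:=x^k+(P^{-1}+W_k)^{-1}W_kd^k$. The Newton equation reads $W_k\tilde x+(I-W_k)\tilde\mu=0$, and then $P^{-1}\tilde x+\zeta=W_k(\tilde\mu-\tilde x)=\tilde\mu$. Thus each coordinate of $e:=\zeta-\tilde\mu$ satisfies $e_i=\zeta_i$ or $e_i=(Ee)_i/4$, and the first case holds for $i\ge k+2$. A negative smallest coordinate is impossible, so $e\ge0$. Since $\mu^{k+1}$ is a convex combination of $\mu^k$ and $\tilde\mu$, the induction is complete.
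\end{proof}

\section{Conclusions}\label{sec8}
We have shown that the second-order multiplier update has a superlinear rate that is uniform over all problems with a given condition number and a given number of equality constraints, provided that the cone is kept in the subproblem. The worst-case number of updates is of the exact order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The semismooth Newton method on the augmented Lagrangian subproblems has a similar rate. When the conic multiplier also receives the Newton update, the number of small eigenvalues enters the bound, but their sizes do not.

The bounds count Newton steps and assume that the subproblems defining the dual functions are solved exactly. We have not tried to optimize the constants, which are large. We do not know whether the factor $m$ in Theorem \ref{main} is necessary, or whether Theorem \ref{full} is sharp when $q$ is much smaller than $\log(1/\varepsilon)$.

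\appendix
\section{Proof of Theorem \ref{key}}\label{appA}
In both appendices, all constants are absolute. By Section \ref{sec2}, we may assume here that $\cZ=\cS^p$. The first lemma is a standard bound for Schur multipliers; see, e.g., \cite{bhatia}.

\begin{lemma}\label{schur}
Let $s_i>0$, $t_j\ge0$ and $\Theta_{ij}:=s_it_j/(s_i+t_j)^2$. Then $\|\Theta\circ B\|_2\le\frac14\|B\|_2$ for every matrix $B$ of the same size as $\Theta$.
\end{lemma}
\begin{proof}
For unit vectors $u$ and $v$, put $u_i(\tau):=s_ie^{-\tau s_i}u_i$ and $v_j(\tau):=t_je^{-\tau t_j}v_j$. Then $u^T(\Theta\circ B)v=\int_0^\infty u(\tau)^TBv(\tau)\,\tau\,d\tau$. Both $\int_0^\infty\|u(\tau)\|^2\tau\,d\tau$ and $\int_0^\infty\|v(\tau)\|^2\tau\,d\tau$ are at most $\frac14$, so the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{lemma}\label{tangent}
Let $Y\in\cS^p$, $W\in\partial_B\Pi(Y)$ and $\Omega\in\R^{p\times p}$. Then $WY=Y_+$ and
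$$
W\big(\Omega Y_++Y_+\Omega^T+\Omega^TY_-+Y_-\Omega\big)=\Omega Y_++Y_+\Omega^T.
$$
\end{lemma}
\begin{proof}
By continuity, we may assume that $W=\cJ\Pi(Y)$. The first identity follows from positive homogeneity. For invertible $T$, the matrices $TY_+T^T$ and $T^{-T}Y_-T^{-1}$ are positive semidefinite and orthogonal to each other. Hence $\Pi(TY_+T^T-T^{-T}Y_-T^{-1})=TY_+T^T$. Put $T=I+t\Omega$ and differentiate at $t=0$.
\end{proof}

The next lemma treats splittings in which all the numbers $\rho_i$ are zero.

\begin{lemma}\label{core}
Let $Z,H\in\cS^p$, let $P$ be the orthogonal projector onto $\ker Z$, and suppose that $H(I-P)=BZ+E$. Then there is $D\in\cS^p$ such that, for all $r>0$ with $r\|B\|_2\le\frac1{10}$ and all $W\in\partial_B\Pi(Z+rH)$,
$$
\|D_r(H)-D\|+\|D_r(H)-WH\|\le C\big(\|E\|+r\|B\|_2\|H\|\big).
$$
\end{lemma}
\begin{proof}
The matrix $D$ constructed below is positively homogeneous in $(H,B)$. Replacing $(H,B,E)$ by $(rH,rB,rE)$, we may therefore assume that $r=1$. Put $\theta:=\|B\|_2\le\frac1{10}$ and $Y:=Z+H$. We write $A\approx A'$ if $\|A-A'\|\le C(\|E\|+\theta\|H\|)$.

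{\bf Step 1. An infinitesimal congruence.} We may assume that $Z$ is diagonal, with entries $z_i$. Let $\alpha$, $\beta$ and $\gamma$ index its positive, zero and negative entries. With the blocks in this order, define
$$
\Gamma:=\begin{pmatrix}
\frac12B_{\alpha\alpha}&0&0\\[1mm]
B_{\beta\alpha}&0&0\\[1mm]
\Theta\circ\big(B_{\gamma\alpha}-(B_{\alpha\gamma})^T\big)&-(B_{\beta\gamma})^T&-\frac12(B_{\gamma\gamma})^T
\end{pmatrix},\qquad\Theta_{ij}:=\frac{|z_i|z_j}{(|z_i|+z_j)^2}.
$$
By Lemma \ref{schur}, $\|\Gamma\|_2\le4\theta\le\frac25$. The $(i,j)$ entry of the symmetric matrix $\Gamma Z_++Z_+\Gamma^T+\Gamma^TZ_-+Z_-\Gamma$ is
$$
\begin{array}{ll}
\frac12(B_{ij}z_j+B_{ji}z_i)&\mbox{on }\alpha\times\alpha\mbox{ and }\gamma\times\gamma,\\[1mm]
B_{ij}z_j&\mbox{on }\beta\times(\alpha\cup\gamma),\\[1mm]
\dfrac{|z_i|}{|z_i|+z_j}B_{ij}z_j+\dfrac{z_j}{|z_i|+z_j}B_{ji}z_i&\mbox{on }\gamma\times\alpha,
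\end{array}
$$
and it is zero on $\beta\times\beta$. Since $H$ is symmetric and $B_{ij}z_j=H_{ij}-E_{ij}$ whenever $z_j\ne0$, we obtain
\begin{equation}\label{a1}
\Gamma Z_++Z_+\Gamma^T+\Gamma^TZ_-+Z_-\Gamma\approx H-PHP.
\end{equation}
The $(i,j)$ entries of $\Gamma Z_+$ and $Z_-\Gamma$ are at most $|(BZ)_{ij}|+|(BZ)_{ji}|$ in modulus. Hence the matrices
\begin{equation}\label{small}
\Gamma Z_+,\quad Z_+\Gamma^T,\quad Z_-\Gamma,\quad\Gamma^TZ_-,\quad(PHP)_+,\quad(PHP)_-
\end{equation}
have norm at most $2(\|H\|+\|E\|)$. If one of them is multiplied by $\Gamma$ or $\Gamma^T$, and possibly by other matrices of bounded spectral norm, then the product is $\approx0$.

{\bf Step 2. The projection of $Y$.} Let $T:=I+\Gamma$. Then $\|T^{\pm1}\|_2\le2$ and $T^{-1}=I-\Gamma+\Gamma^2T^{-1}$. By the observation following \eqref{small},
\begin{equation}\label{a2}
TZ_+T^T\approx Z_++\Gamma Z_++Z_+\Gamma^T,\qquad T^{-T}Z_-T^{-1}\approx Z_--\Gamma^TZ_--Z_-\Gamma.
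\end{equation}
For the same reason,
\begin{align*}
X&:=T\big(Z_++(PHP)_+\big)T^T\approx Z_++(PHP)_++\Gamma Z_++Z_+\Gamma^T,\\
S&:=T^{-T}\big(Z_-+(PHP)_-\big)T^{-1}\approx Z_-+(PHP)_--\Gamma^TZ_--Z_-\Gamma.
\end{align*}
The matrices $X$ and $S$ are positive semidefinite and $XS=0$. So they are the positive and negative parts of $X-S$. By \eqref{a1}, $X-S\approx Y$. Since $\Pi$ is nonexpansive, $Y_+\approx X$ and $Y_-\approx S$. Thus
$$
D_1(H)=Y_+-Z_+\approx D:=(PHP)_++\Gamma Z_++Z_+\Gamma^T.
$$

{\bf Step 3. The Newton linearization.} Let $\Omega:=\frac12T\sgn(Z)T^{-1}-\Gamma$, where $\sgn(0)=0$. Then $\|\Omega\|_2\le3$. By Step 2, $\Gamma X\approx\Gamma Z_+$ and $S\Gamma\approx Z_-\Gamma$. Together with \eqref{a2}, this gives
\begin{align*}
\Omega X+X\Omega^T&=TZ_+T^T-\Gamma X-X\Gamma^T\approx Z_+,\\
\Omega^TS+S\Omega&=-T^{-T}Z_-T^{-1}-\Gamma^TS-S\Gamma\approx-Z_-.
\end{align*}
As $\Omega$ is bounded, we may replace $X$ and $S$ on the left by $Y_+$ and $Y_-$. Since $W$ has norm at most $1$, Lemma \ref{tangent} yields $WZ\approx Z_+$. Therefore $WH=WY-WZ\approx Y_+-Z_+$.
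\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
Take a splitting \eqref{split} of cost $\chi$. The left side of the inequality in the theorem is at most $4\|H\|$, so we may assume that $\chi\le\frac1{10}$.

Order the terms so that $\rho_1\le\rho_2\le\cdots$. Apply the Gram--Schmidt process to $v_1,v_2,\dots$, skipping dependent vectors. The spaces $\cU(\rho)$ increase with $\rho$, so the unit vector produced from $v_i$ lies in $\cU(\rho_i)$. Hence the orthogonal projector $P_1$ onto the span of the $v_i$ satisfies $\|ZP_1\|\le(\sum_i\rho_i^2)^{1/2}\le a\chi$. Put
$$
\widetilde Z:=(I-P_1)Z(I-P_1),\qquad N:=Z-\widetilde Z,\qquad\mbox{so that}\quad\|N\|\le2a\chi.
$$
Let $P$ project onto $\ker\widetilde Z$, and let $\widetilde D_r$ be the difference quotient at $\widetilde Z$. Every $v_i$ lies in $\ker\widetilde Z$, so
$$
H(I-P)=B\widetilde Z+(BN+E)(I-P),\qquad\|BN+E\|\le2\chi.
$$
Also $r\|B\|_2\le\chi$ and $\|N\|/r\le2\chi$ for all $r\in[a,b]$.

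Lemma \ref{core}, applied to $(\widetilde Z,H)$, gives $\|\widetilde D_r(H)-D\|\le C(1+\|H\|)\chi$ for all $r\in[a,b]$, with the same $D$. Since $\|D_r(H)-\widetilde D_r(H)\|\le4\chi$, this bounds $\|D_r(H)-D_{r'}(H)\|$.

Next, $Z+rH=\widetilde Z+r\widetilde H$ with $\widetilde H:=H+N/r$. Lemma \ref{core}, applied to $(\widetilde Z,\widetilde H)$ with the same $B$, gives $\|\widetilde D_r(\widetilde H)-W\widetilde H\|\le C(1+\|H\|)\chi$. Both $\|\widetilde H-H\|$ and $\|\widetilde D_r(\widetilde H)-D_r(H)\|$ are at most $2\chi$, so this bounds $\|D_r(H)-WH\|$. It remains to take the infimum over all splittings.
\end{proof}

\section{Proof of Proposition \ref{measure}}\label{appB}
\begin{proof}
Take spectral decompositions $Z=\sum_{j=1}^pz_je_je_j^T$ and $M^{1/2}=\sum_in_iw_iw_i^T$, keeping in the second sum only the terms with $n_i>0$. Put $Q_{ij}:=\langle w_i,e_j\rangle$ and $t_{ij}:=|z_j|/n_i$. Then $\|Q\|_2\le1$. Let $\nu$ be the sum of the point masses $n_i^2Q_{ij}^2$ at $t_{ij}$. Its total mass is $\tr M$.

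Let $\psi_1$ be the indicator function of $[0,a/\Lambda]$, let $\psi_2(t):=t^2/(t+b\Lambda)^2$, and let $\psi_3:=1-\psi_1-\psi_2$. Then
$$
M^{1/2}=N_1+N_2+N_3,\qquad N_l:=\sum_{i,j}\psi_l(t_{ij})\,n_iQ_{ij}\,w_ie_j^T.
$$
First, $N_1=\sum_iw_iv_i^T$ with $v_i\in\cU(\rho_i)$ and $\rho_i:=an_i/\Lambda$. Thus $a^{-1}(\sum_i\rho_i^2)^{1/2}=\sqrt{\tr M}/\Lambda$.

Second, $N_2=BZ$ with
$$
B:=\frac1{b\Lambda}\sum_{i,j}\frac{(b\Lambda n_i)|z_j|}{(b\Lambda n_i+|z_j|)^2}\,Q_{ij}\sgn(z_j)\,w_ie_j^T.
$$
Lemma \ref{schur} gives $b\|B\|_2\le1/(4\Lambda)$.

Third, $|\psi_3|\le1$ everywhere. Moreover, $|\psi_3(t)|\le\Lambda^{-4}$ for $t\le a/\Lambda$, and $|\psi_3(t)|\le2b\Lambda/t\le2/\Lambda$ for $t\ge b\Lambda^2$. The matrices $w_ie_j^T$ are orthonormal, so
$$
\|N_3\|\le2\sqrt{\tr M}/\Lambda+\nu\big([a/\Lambda,b\Lambda^2]\big)^{1/2}.
$$

Finally, $H^2\preceq M$ means that $\|Hv\|\le\|M^{1/2}v\|$ for all $v$. Hence $H=UM^{1/2}$ for a matrix $U$ with $\|U\|_2\le1$. Then $H=\sum_i(Uw_i)v_i^T+(UB)Z+UN_3$ is a splitting whose cost satisfies the stated bound.
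\end{proof}

\end{document}
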